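# Eigenvalues of random matrices with hidden correlations: a moment-matching approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a large system is usually predicted from a few statistics of its interaction matrix. We ask how many are needed. Call a real $N\times N$ random matrix $k$-Gaussian if the joint moments of its entries, up to order $k$, equal those of a Gaussian ensemble with the generalised correlations of Baron, Jewell, Ryder and Galla (with reciprocal correlation $|\Gamma|<1$). We prove that its leading eigenvalue has the Gaussian limit whenever $k/\log N\to\infty$. This order is sharp: for the centred elliptic ensemble and $1\ll k\ll\log N$ we find all possible limits, which include values below the edge of the ellipse. The eigenvalue density requires far more information. The elliptic law is forced when $k/N\to\infty$. Our central result is that, for an absolute constant $c_0>0$, a random matrix can have exactly the joint moments of independent, identically distributed centred Gaussians up to order $N^{c_0}$, and yet have $N-o(N)$ equal eigenvalues with probability tending to one.

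---

The interactions in a large ecosystem or neural network can rarely be measured one by one. Since the work of May [1], random matrix theory has offered a way around this difficulty. One specifies some statistics of the interactions and computes the spectrum of a matrix that has those statistics. The method is reliable only if the statistics that were left out do not matter.

The list of statistics that do matter has grown steadily. Correlations between $a_{ij}$ and $a_{ji}$ turn the circular law into an elliptic law [2], and a non-zero mean produces an outlier [3]. Correlations around longer cycles deform the ellipse [4]. Baron, Jewell, Ryder and Galla [5] considered all pair correlations that favour no position in the matrix, and derived a formula for the outlier. They later found that pair correlations fail to predict the outlier of an evolved Lotka–Volterra community [6].

It is natural to ask where this list ends. If every correlation up to order $k$ is known exactly, is the spectrum determined? For the semicircle law, any $k\to\infty$ suffices, because the density is fixed by its moments. For asymmetric matrices, the *limits* of normalised traces of words in $a$ and $a^T$ do not determine the spectrum [7,8]. The usual counterexamples, however, do not reproduce even the low-order correlations exactly. Proofs of the circular law with dependent entries, such as [9,10], make assumptions about the whole joint distribution. The relation between low-degree polynomials and spectral tests has been studied for symmetric matrices [11–13], where small perturbations cannot move eigenvalues far.

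In this letter we show that the answer depends on which feature of the spectrum one wants. Stability is decided at order $\log N$. The density is still undecided at an order that grows as a power of $N$.

We first define the ensembles. Let $G$ be an $N\times N$ matrix with independent real $\mathcal N(0,1/N)$ entries, and let $\mathbf 1$ be the vector of ones. Fix $\sigma>0$, $\mu\in\mathbb R$ and $|t|<1$, and put $\Gamma=2t/(1+t^2)$. The reference matrix is

$$
a_0=-I+\frac{\mu}{N}\mathbf 1\mathbf 1^T+\sigma\frac{G+tG^T}{\sqrt{1+t^2}}+\beta\mathbf 1^T+\mathbf 1\kappa^T. \tag{1}
$$

The pairs $(\beta_i,\kappa_i)$ are centred Gaussians, independent of each other and of $G$, with covariance $\frac{\sigma^2}{N^2}\begin{pmatrix}\gamma_r&\gamma\\ \gamma&\gamma_c\end{pmatrix}$. This is the decomposition used in [5] to generate in-row, in-column and chain correlations.

We call a real random matrix $a$ **$k$-Gaussian** if

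$$
\mathbb E f(a)=\mathbb E f(a_0)\quad\text{for every polynomial } f \text{ of degree at most } k \text{ in the entries.} \tag{2}
$$

Thus $a$ has the prescribed means and covariances, and all its cumulants of orders $3,\dots,k$ vanish. Nothing is assumed about higher orders, and $k$ may depend on $N$.

We begin with the largest real part of an eigenvalue, $\lambda_{\max}$. Define

$$
\lambda_\star=-1+\max\Big(\{\sigma(1+\Gamma)\}\cup\big\{\operatorname{Re}(\theta+\Gamma\sigma^2/\theta):\ \theta^2-\mu\theta-\gamma\sigma^2=0,\ |\theta|>\sigma\big\}\Big). \tag{3}
$$

The root $\theta=\frac\mu2\big(1+\sqrt{1+4\gamma\sigma^2/\mu^2}\big)$ gives the outlier formula of [5].

**Theorem 1.**

*(a) If $k/\log N\to\infty$, then $\lambda_{\max}(a)\to\lambda_\star$ in probability for every $k$-Gaussian ensemble.*

*(b) Let $\mu=\gamma=\gamma_r=\gamma_c=0$ and $k=o(\log N)$. For every*

$$
\lambda\ \ge\ -1+2\sigma\sqrt{\max(\Gamma,0)}
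$$

*there is a $k$-Gaussian ensemble with $\lambda_{\max}(a)\to\lambda$ in probability. If also $k\to\infty$, no smaller limit is possible.*

Hidden correlations can therefore stabilise a system as well as destabilise it. In the setting of (b), when $\Gamma\le0$, they can make it stable for any $\sigma$.

We now turn to the eigenvalue density. Part (b) below is our main result.

**Theorem 2.**

*(a) If $k/N\to\infty$, the empirical eigenvalue distribution of every $k$-Gaussian ensemble converges weakly in probability to the uniform law on the ellipse with centre $-1$ and semi-axes $\sigma(1\pm\Gamma)$.*

*(b) Let $a_0=-I+\sigma G$. There are an absolute constant $c_0>0$ and a $\lfloor N^{c_0}\rfloor$-Gaussian ensemble such that, with probability tending to one, $-1$ is an eigenvalue of algebraic multiplicity $N-o(N)$.*

The ensembles in both parts (b) are invariant under orthogonal conjugation, so they favour no position in the matrix. By Theorem 1(a), the ensemble of Theorem 2(b) loses stability exactly at May's threshold $\sigma=1$. Yet almost all of its eigenvalues lie at the centre of the disc.

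The proof of Theorem 2(b) has three steps. First, convex duality reduces exact moment matching to finding a perturbation of $G$ that barely changes low-degree polynomials. Second, we use such a perturbation to plant a small invariant subspace, on which the matrix acts as a slowly varying weighted shift. Such shifts are nilpotent but almost normal [14], and the second property makes the subspace hard to detect. Third, the shift has an exponentially large resolvent across most of the disc. It therefore acts as an amplifier, through which a minute rank-one feedback moves almost all the other eigenvalues to the centre. All proofs are in the Supplemental Material.

To conclude, the Gaussian prediction for the leading eigenvalue holds as soon as the correlations are Gaussian to an order much larger than $\log N$, and in general this cannot be weakened to $o(\log N)$. The circular law can fail completely at order $N^{c_0}$. Our $c_0$ is small, and we have not located the threshold between $N^{c_0}$ and $N$. We have also not extended Theorem 2(b) to $\Gamma\ne0$, or to $k$-wise independent Gaussian entries, which is a stronger requirement than Eq. (2).

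---

# Supplemental Material

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean (Frobenius) norm, with inner product $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## I. General properties of the ensembles

### A. Small singular values

Let $n_Y(s)$ be the number of singular values of $Y$ that are at most $s$. The following bound combines arguments from [15] and [16].

**Lemma 1.** *For every deterministic complex $H$ and every $s>0$, $\mathbb E\,n_{H+G}(s)\le CNs$.*

*Proof.* Write $Y=H+G$, and let $g$ be an independent standard real Gaussian vector. If $n_Y(s)\ge1$, then $|Y^{-1}g|\ge c/s$ with conditional probability at least $1/2$. Given $g$, rotate so that $g=|g|e_1$. Then $|Y^{-1}g|=|g|/d$, where $d$ is the distance from the first row to the span of the others. Since $\mathbb P(d\le x)\le C\sqrt N x$, we get $\mathbb P(n_Y(s)\ge1)\le CNs$.

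Now delete $m\ge6$ rows. The singular values of the remaining matrix satisfy $\sum s_i^{-2}=\sum d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other remaining rows. We have $d_i\ge|P(\text{row }i)|$ for a complex orthogonal projection $P$ of rank $m$ that is independent of that row.

As a real-linear map on $\mathbb R^N$, $P$ has norm at most $1$, rank at most $2m$ and squared Frobenius norm $m$. At least $m/2$ of its singular values are therefore at least $1/2$, so $\mathbb E d_i^{-2}\le CN/m$. If $n_Y(s)\ge2m$, then at least $m$ of the $s_i$ are at most $s$. Hence $\mathbb P(n_Y(s)\ge 2m)\le \min\{1,C(Ns/m)^2\}$. Summing these tail bounds proves the lemma. ∎

### B. Hiding an event from low-order correlations

We use a duality familiar from the study of limited independence [17].

**Lemma 2.** *Let $\mathcal E$ be a non-empty set of real matrices and $0<\vartheta<1$. Suppose that $\vartheta\inf_{\mathcal E}f<\mathbb Ef(G)$ for every non-zero polynomial $f\ge0$ of degree at most $k$. Then some random matrix has the same joint moments as $G$ up to order $k$ and lies in $\mathcal E$ with probability at least $\vartheta$.*

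*Proof.* Let $m(A)$ be the vector of monomials of degree at most $k$ in the entries of $A$. Let $\mathcal C$ be the convex cone generated by all $m(A)$. Suppose that $\mathbb E m(G)\notin\vartheta\operatorname{conv}m(\mathcal E)+\mathcal C$. Separation then gives a non-zero polynomial $f\ge0$ with $\mathbb Ef(G)\le\vartheta\inf_{\mathcal E}f$, contrary to the hypothesis. So $\mathbb Em(G)$ is the moment vector of a positive measure with mass at least $\vartheta$ on $\mathcal E$. The constant monomial shows that the total mass is one. ∎

**Lemma 3.** *Let $\mathcal E$ be closed, $k\to\infty$ and $k^8\delta\to0$. Suppose that w.h.p. the matrix $G$ admits a random perturbation $\Delta$, whose law may depend on $G$, such that*

$$
\mathbb P_\Delta(G+\Delta\in\mathcal E)\ge1-o(1),\qquad \big\|N\langle\Delta,\Delta'\rangle\big\|_{L^j}\le j^2\delta\quad(1\le j\le k). \tag{S1}
$$

*Here $\Delta'$ is an independent copy given $G$, and the $o(1)$ is uniform. Then some random matrix has the same joint moments as $G$ up to order $k$ and lies in $\mathcal E$ w.h.p.*

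*Proof.* Let $f\ge0$ have degree at most $k$, and differentiate with respect to the standard Gaussian variables $\sqrt N G_{ij}$. Kelley and Meka [18, Lemma 1.6], building on work of Kane, prove that with probability at least $1-p$,

$$
|\nabla^jf|\le(Ck^3/p)\,|\nabla^{j-1}f|\quad\text{for all }1\le j\le k.
$$

Take $p=1/k$. We can then choose a realisation of $G$ that satisfies these inequalities, admits $\Delta$, and has $f(G)\le(1+o(1))\mathbb Ef$.

We have $|\mathbb E(\sqrt N\Delta)^{\otimes j}|^2=\mathbb E(N\langle\Delta,\Delta'\rangle)^j\le(j^2\delta)^j$. Taylor's formula and $j^j\le e^jj!$ give

$$
\mathbb E_\Delta f(G+\Delta)\le f(G)\sum_{j=0}^k\big(Cek^4\sqrt\delta\big)^j=(1+o(1))f(G).
$$

Since $f\ge0$, it follows that $\inf_{\mathcal E}f\le(1+o(1))\mathbb Ef$, uniformly in $f$. Apply Lemma 2. ∎

## II. The leading eigenvalue

### A. The Gaussian ensemble

Put $E=(G+tG^T)/\sqrt{1+t^2}$. We use the following facts from [3, Theorems 1.14, 2.4, 2.10 and 5.1].

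- A perturbation of $E$ with bounded rank and norm preserves the elliptic law. The outliers converge to $\theta+\Gamma/\theta$, where $\theta$ runs over the eigenvalues of the perturbation with $|\theta|>1$.
- At a fixed positive distance from the ellipse, $(z-E)^{-1}$ is bounded w.h.p.
- If $z=\theta+\Gamma/\theta$ with $|\theta|>1$, then $x^T(z-E)^{-1}y-x^Ty/\theta\to0$ for bounded deterministic $x,y$.

With $u=\mathbf 1/\sqrt N$, the low-rank part of Eq. (1) is $UV^T$, where $U=(u,\sqrt N\beta)$ and $V=(\mu u+\sqrt N\kappa,u)$. It is independent of $E$, and $V^TU\to\begin{pmatrix}\mu&\gamma\sigma^2\\1&0\end{pmatrix}$. Thus $\lambda_{\max}(a_0)\to\lambda_\star$. By the Woodbury identity, for every $\varepsilon>0$, w.h.p.

$$
\|a_0\|\le C,\qquad \sup_{\operatorname{Re}z\ge\lambda_\star+\varepsilon}\|(z-a_0)^{-1}\|\le C_\varepsilon. \tag{S2}
$$

Singular values of $z-a_0$ are $CN^{-1/2}$-Lipschitz functions of the underlying standard Gaussians. After enlarging the constants, Gaussian concentration therefore gives (S2) with probability at least $1-e^{-cN}$.

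### B. Proof of Theorem 1(a)

Apply Eq. (2) to $\operatorname{Tr}(a^Ta)^{\lceil\log N\rceil}$. This gives a constant $R_0$, which we take larger than $|\lambda_\star|+1$ and the constant $C+1$ from (S2), such that $\|a\|\le R_0$ w.h.p.

Fix $\alpha>0$. Let $F$ be a Taylor polynomial of $N^{\alpha(z-\lambda_\star)}$, of degree $m=O(\log N)$, that approximates this function and its derivative to within $N^{-3}$ on $|z|\le R_0$. Put $X=\operatorname{Tr}F(a_0)$. Its second derivative in the directions $H,H'$ is

$$
\frac1{2\pi i}\oint F'(z)\operatorname{Tr}\big[(z-a_0)^{-1}H(z-a_0)^{-1}H'\big]dz .
$$

Here, and in the Cauchy formula for $F(a_0)$, integrate over the boundary of $\{|z|\le R_0,\ \operatorname{Re}z\le\lambda_\star+\varepsilon\}$. The event on which (S2) fails contributes negligibly, since $m=O(\log N)$. As $\varepsilon$ is arbitrary, we obtain in every fixed $L^q$

$$
\|F(a_0)\|\le N^{o(1)},\qquad \|\nabla^2X\|\le N^{-1+o(1)}. \tag{S3}
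$$

Derivatives are taken with respect to the underlying standard Gaussians.

*Upper bound.* By Eq. (2), $\mathbb E|F(a)|^2\le N^{1+o(1)}$. So w.h.p. every eigenvalue of $a$ satisfies $|F(\lambda)|\le N/2$, and hence $\operatorname{Re}\lambda\le\lambda_\star+1/\alpha$.

*Lower bound.* Let $v^2=\operatorname{Var}X$. The Hermite expansion of a polynomial of degree $m$ gives $mv^2\ge\mathbb E|\nabla X|^2$. Keeping only the derivatives in $G$, and using $|t|<1$ and $\lambda_{\max}(a_0)\to\lambda_\star$, we find

$$
mv^2\ge\frac cN\,\mathbb E|F'(a_0)|^2\ge N^{-1-o(1)} .
$$

Apply the $L^q$ Poincaré inequality first to $|\nabla X|$, using (S3), and then to $X$. It shows that $|\nabla X|$ and $X-\mathbb EX$ have $L^q$ norms at most $C_q\sqrt m\,v$.

By [19, Theorem 2.2], the total variation distance from $(X-\mathbb EX)/v$ to a standard Gaussian is at most

$$
2\sqrt5\,v^{-2}\big(\mathbb E|\nabla X|^4\ \mathbb E\|\nabla^2X\|^4\big)^{1/4}\le N^{-1/2+o(1)}.
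$$

Together with the $L^q$ bounds, this shows that all moments of $(X-\mathbb EX)/v$ converge to the Gaussian ones.

Since $k/m\to\infty$, the same holds for $(\operatorname{Tr}F(a)-\mathbb EX)/v$, which therefore converges in law to a standard Gaussian. As $Nv\to\infty$, we have $|\operatorname{Tr}F(a)|\ge1/N$ w.h.p. But if $\|a\|\le R_0$ and $\lambda_{\max}(a)\le\lambda_\star-3/\alpha$, then $|\operatorname{Tr}F(a)|\le2N^{-2}$. Since $\alpha$ is arbitrary, the proof is complete. ∎

### C. Prescribing the traces of short words

Consider words $W$ in the letters $Y,Y^T$, of length $1\le|W|\le k$. We keep one word from each class under cyclic rotation and transposition. A word is *balanced* if the two letters occur equally often. Let $\tau(W)=\lim N^{-1}\mathbb E\operatorname{Tr}W(G)$, which vanishes for unbalanced words. Gaussian integration by parts, induction on the length and the Poincaré inequality give the standard estimate

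$$
\mathbb E\,|\operatorname{Tr}W(G)-N\tau(W)|^2\le C^{|W|}\qquad(|W|\le N). \tag{S4}
$$

**Lemma 4.** *Let $k=o(\log n)$, with $n$ large, and suppose that $|x_W-\tau(W)|\le n^{-1/3}$ for all $W$. There is a real $n\times n$ matrix $Y$ with $n^{-1}\operatorname{Tr}W(Y)=x_W$ for all $W$ and $\max_\phi\|e^{i\phi}Y+e^{-i\phi}Y^T\|\le2\sqrt2+o(1)$.*

*Proof.* Choose a realisation $Y_0$ of the $n\times n$ Gaussian matrix whose normalised traces are within $n^{-1/2}$ of $\tau$ up to length $2k$. We can also require the norm bound, since $e^{i\phi}Y_0+e^{-i\phi}Y_0^T$ is a Wigner matrix of variance $2/n$ and a finite net of angles suffices.

The gradient $\nabla W$ of $\operatorname{Tr}W$ is a sum of $|W|$ words. Each of these, multiplied by $Y^T$, lies in the class of $W$. Gradients of different classes therefore have no word in common.

The Gram matrix $\tau(U^TU')$ of all words of length less than $k$ is at least $C^{-k}$. To see this, use the Fock model $Y=\ell_1+\ell_2^*$, where $\ell_1,\ell_2$ are free creation operators. By induction, each orthonormal basis vector of length $j$ is a signed sum of at most $2^j$ words of length at most $j$ applied to the vacuum. The inverse of this change of basis thus has norm at most $C^k$.

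It follows that the map

$$
p\mapsto\Big(n^{-1}\operatorname{Tr}W\big(Y_0+\textstyle\sum_{W'}p_{W'}\nabla W'(Y_0)\big)\Big)_W
$$

has derivative at least $C^{-k}$ at $p=0$. Its second derivatives are at most $C^k$ on a ball of radius $C^{-k}$. Since $C^k=n^{o(1)}$, the inverse function theorem gives a solution with $\|Y-Y_0\|\le n^{-1/3+o(1)}$. ∎

### D. Proof of Theorem 1(b)

Set $n=\lfloor\sqrt N\rfloor$, $J=n-2$ and $n'=N-nJ-1$, so that $n\le n'\le4n$. Put $\delta=N^{-1/(8k)}$, which tends to zero. Let $S$ be the $J\times J$ nilpotent shift. Then $\operatorname{Tr}W(S)$ is zero for unbalanced $W$ and lies in $[J-k,J]$ for balanced $W$. For a fixed $x\in\mathbb R$, consider

$$
A=(Y\otimes S)\oplus\delta Y'\oplus(x),
$$

where $Y$ and $Y'$ have sizes $n$ and $n'$.

By (S4), w.h.p. $|\operatorname{Tr}W(G)-N\tau(W)|\le N^{1/8}$ for all $W$. On this event we arrange that $\operatorname{Tr}W(A)=\operatorname{Tr}W(G)$ for all $W$, as follows.

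- For unbalanced $W$, give $Y$ the normalised trace $0$ and solve for that of $Y'$. The solution is $O(N^{-1/4})$.
- For balanced $W$, give $Y'$ the normalised trace $\tau(W)$ and solve for that of $Y$. The solution is within $N^{-1/2+o(1)}$ of $\tau(W)$.

Lemma 4 supplies both matrices. Off this event, set $A=G$.

A polynomial of degree at most $k$ that is invariant under orthogonal conjugation is a polynomial in the traces of words of length at most $k$ [20]. After conjugation by an independent Haar orthogonal matrix, $A$ therefore has the same moments as $G$ up to order $k$. So $a=-I+\sigma(A+tA^T)/\sqrt{1+t^2}$ is $k$-Gaussian.

For $t=0$ the first block of $A$ is nilpotent. For $t\ne0$, the gauge transformation $I\otimes\operatorname{diag}(t^{j/2})$ of Hatano and Nelson [21] shows that $Y\otimes S+tY^T\otimes S^T$ is similar to $\sqrt t\,(Y\otimes S+Y^T\otimes S^T)$. The bracket is symmetric and block Toeplitz, so its norm is at most $2\sqrt2+o(1)$.

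Thus all eigenvalues of $a$ but one lie within $o(1)$ of the segment joining $-1\pm2\sigma\sqrt\Gamma$, which is vertical if $\Gamma<0$. The remaining eigenvalue is $-1+\sigma(1+t)x/\sqrt{1+t^2}$. We choose $x$ to make it equal to $\lambda$.

Conversely, let $k\to\infty$ and $\lambda_{\max}(a)\to\lambda$. Let $\nu$ be a limit point of the mean eigenvalue distribution of $(a+I)/\sigma$. By Weyl's inequalities between eigenvalues and singular values, $\nu$ has compact support and the moments converge. Moreover, $\nu$ has mean zero and is supported in $\operatorname{Re}z\le(\lambda+1)/\sigma$. Hence $\lambda\ge-1$.

If $\Gamma>0$, the moments $\int z^jd\nu$ are those of the elliptic law. The Cauchy transform of $\nu$ therefore equals $(z-\sqrt{z^2-4\Gamma})/(2\Gamma)$ near infinity. It is analytic for $\operatorname{Re}z>(\lambda+1)/\sigma$, so this half-plane cannot contain the branch point $2\sqrt\Gamma$. ∎

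## III. The bulk spectrum

We prove Theorem 2(a). Fix $z\in\mathbb C$. In law, $a_0$ is the sum of $\sigma\sqrt{1-|\Gamma|}\,G$ and an independent matrix. Lemma 1 thus gives $\mathbb En_{z-a_0}(s)\le CNs$. We transfer this bound to $a$.

For odd $d\le k/2$, choose $\Lambda=C(1+\sqrt{d/N})$ so that $\|z-a_0\|$ has $L^{2d}$ norm at most $\Lambda/4$. Put $s=\Lambda/d$ and

$$
p(x)=\big(s\,T_d(x/\Lambda)/x\big)^2,
$$

where $T_d$ is the Chebyshev polynomial. This even polynomial is at least $1/2$ on $[0,s]$. It is at most $\min(1,s^2/x^2)$ on $[0,\Lambda]$, and at most $(2x/\Lambda)^{2d}$ for $x>\Lambda$. Its sum over the singular values of $z-a$ is a polynomial of degree less than $k$ in $a$. Hence

$$
\mathbb En_{z-a}(s)\le CNs+2N4^{-d}\le CNs .
$$

Varying $d$, we obtain this for all $s\ge s_0=C(kN)^{-1/2}$.

Since $Ns_0\to0$, w.h.p. $z-a$ has no singular value below $s_0$. For small $\varepsilon$, the singular values in $[s_0,\varepsilon]$ contribute at most $C\varepsilon|\log\varepsilon|$ to the mean of $N^{-1}\sum|\log s_i|$. Large singular values are controlled by the second moment. So the logarithm is uniformly integrable, in probability, for the singular values of both $z-a$ and $z-a_0$.

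By Eq. (2), the moments of these two singular value distributions have the same means and variances. The distributions therefore have the same limit. Girko's Hermitisation lemma [22, Lemma 4.3] states that such limits, together with uniform integrability of the logarithm, determine the limiting eigenvalue distribution. Hence $a$ obeys the same elliptic law as $a_0$. ∎

## IV. Generating random matrices with a collapsed spectrum

We now prove Theorem 2(b). Fix $0<\varepsilon<1/10$ and put $r=1-\varepsilon$. Let $\mathcal E$ be the closed set of real matrices for which $0$ has algebraic multiplicity at least $(1-9\varepsilon)N$. We shall verify the hypothesis of Lemma 3.

Let $L$ be the even integer nearest to $N^{c_1}$, and let $k=\lfloor L^{1/200}\rfloor$. Constants may depend on $\varepsilon$, but the exponents hidden in $L^{O(1)}$ do not. We choose the absolute constant $c_1>0$ so small that every such factor is at most $N^{1/100}$.

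### A. The weighted shift and an explicit resolvent

Let $B$ be the $L\times L$ matrix whose only non-zero entries are

$$
B_{j,j+1}=w_j=2r\min(j,L-j)/L .
$$

We want an $N\times L$ matrix $V$ with $GV\approx VB$. On $\mathbb R^N\otimes\mathbb R^L$, the map $V\mapsto GV-VB$ is

$$
\mathcal S=G\otimes I-I\otimes b,\qquad b=B^T.
$$

We study its small singular values through a matrix Dyson equation [23]. We choose the spectral parameter so that the solution is a multiple of the Halmos dilation [24] of a contraction.

For $\eta>0$, define $\rho\in(0,1)$ by $1/\rho-\rho=\eta$. Set $d_1=(I-\rho^2bb^T)^{1/2}$ and $d_2=(I-\rho^2b^Tb)^{1/2}$. These matrices are diagonal, with $c\le d_i\le1$ and $\|d_1-d_2\|\le C/L$. Since $d_1b=bd_2$, the matrix

$$
U=\begin{pmatrix}d_1&\rho b\\-\rho b^T&d_2\end{pmatrix}
$$

is orthogonal. For a $2\times2$ block matrix $X$, write $\mathcal P[X]=\operatorname{diag}(X_{22},X_{11})$. Define

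$$
M=\rho U,\qquad Z=M^{-1}-\mathcal P[M]=\begin{pmatrix}\eta_1&-b\\ b^T&\eta_2\end{pmatrix},
$$

where $\eta_1=d_1/\rho-\rho d_2$ and $\eta_2=d_2/\rho-\rho d_1$. There is a constant $C_1\ge1$ such that $c\eta\le\eta_i\le2\eta$ whenever $\eta\ge C_1/L$. For such $\eta$, put

$$
\mathcal W=\begin{pmatrix}0&G\\-G^T&0\end{pmatrix},\qquad 
\mathcal R=(Z+\mathcal W)^{-1}=\begin{pmatrix}\eta_1&\mathcal S\\-\mathcal S^T&\eta_2\end{pmatrix}^{-1},
$$

with identity tensor factors suppressed. The symmetric part of $Z+\mathcal W$ is at least $c\eta$, so $\|\mathcal R\|\le C/\eta$. We write $\operatorname{tr}_N$ for the normalised partial trace over $\mathbb R^N$, and $\operatorname{Tr}_L$ for the unnormalised partial trace over $\mathbb R^L$.

**Lemma 5.** *For $C_1/L\le\eta\le1$,*

$$
\mathbb E\|\operatorname{tr}_N\mathcal R-M\|\le L^{O(1)}/N,\qquad \mathbb E|\operatorname{Tr}_L\mathcal R_{22}|^2\le CNL^{14/5}.
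$$

*Proof.* Write $\approx$ for equality up to $L^{O(1)}/N$ in norm. Let $\widetilde{\mathcal W}$ be an independent copy of $\mathcal W$. For a fixed operator $X$ on $\mathbb R^2\otimes\mathbb R^N\otimes\mathbb R^q$, direct computation gives

$$
\mathbb E\,\widetilde{\mathcal W}X\widetilde{\mathcal W}=-\mathcal P[\operatorname{tr}_NX]+O(q\|X\|/N). \tag{S5}
$$

The error consists of partial transposes of the off-diagonal blocks. By the Poincaré inequality, the normalised partial traces used below fluctuate by at most $L^{O(1)}/N$ in $L^2$.

*One resolvent.* Let $m=\mathbb E\operatorname{tr}_N\mathcal R$. Integration by parts gives $\mathbb E\,\mathcal W\mathcal R=-\mathbb E\,\widetilde{\mathcal W}\mathcal R\widetilde{\mathcal W}\mathcal R$. By (S5), $(Z+\mathcal P[m])m\approx I$, that is,

$$
m-M\approx-M\,\mathcal P[m-M]\,m .
$$

We have $\|M\|=\rho\le1-c/L$. So $\|m\|\le1$ implies $m\approx M$, which in turn implies $\|m\|<1$. For large $\eta$ we do have $\|m\|<1$. By continuity, $m\approx M$ for all $\eta\ge C_1/L$. This proves the first bound.

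*Two resolvents.* Introduce two copies of $\mathbb R^L$, and use one or two primes to indicate the copy on which an operator acts. Let $\Pi=\operatorname{diag}(0,I)$ and $Y=\mathbb E\operatorname{tr}_N(\mathcal R'\Pi\mathcal R''^T)$. Since $\mathcal R_{22}$ is symmetric,

$$
\mathbb E|\operatorname{Tr}_L\mathcal R_{22}|^2=N\operatorname{Tr}(\Pi Y).
$$

Integrate by parts in $(Z'+\mathcal W)\mathcal R'\Pi\mathcal R''^T=\Pi\mathcal R''^T$, using $\mathcal W^T=-\mathcal W$ and (S5). This gives $(Z'+\mathcal P[M'])Y\approx(\Pi+\mathcal P[Y])M''^T$.

Put $\mathcal TX=U'XU''^T$. Both $\mathcal T$ and $\mathcal P$ are contractions in the Frobenius norm, so

$$
Y\approx\sum_{p\ge0}\rho^{2p+2}\,\mathcal T(\mathcal P\mathcal T)^p\Pi .
$$

Write $\Pi=\sum_{i,j}\operatorname{diag}(0,e_ie_i^T\otimes e_je_j^T)$. Left multiplication by $U'$ changes only the row index of the first tensor factor. Right multiplication by $U''^T$ changes only the column index of the second. The $(i,j)$ term therefore evolves like the pair of $L\times L$ matrices $x^{ij}=(0,e_ie_j^T)$ under the contraction

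$$
\mathsf T(x_1,x_2)=\big(\rho^2b^Tx_1b+d_2x_2d_2,\ \ d_1x_1d_1+\rho^2bx_2b^T\big).
$$

Consequently,

$$
\operatorname{Tr}(\Pi Y)\le1+\sum_{i,j}\sum_{p\ge0}\rho^{2p}|\mathsf T^px^{ij}|. \tag{S6}
$$

Define $\theta_i=\arcsin(\rho w_i)$. For $p\le\sqrt L$, the pair $\mathsf T^px^{ij}$ is supported within distance $\sqrt L$ of row $i$ and column $j$. On such pairs, the norms of the four blocks of $\mathsf T$ are bounded, up to $CL^{-1/2}$, by the entries of

$$
\begin{pmatrix}\sin\theta_i\sin\theta_j&\cos\theta_i\cos\theta_j\\ \cos\theta_i\cos\theta_j&\sin\theta_i\sin\theta_j\end{pmatrix}.
$$

This matrix has norm $\cos(\theta_i-\theta_j)$. If $|\theta_i-\theta_j|\ge L^{-1/5}$, each of the first $\sqrt L$ steps therefore contracts by $1-cL^{-2/5}$. Since $\sum_p\rho^{2p}\le CL$, such a pair $(i,j)$ contributes at most $C\sqrt L$ to (S6). There are at most $CL^{9/5}$ other pairs, and each contributes at most $CL$. ∎

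### B. Planting an invariant subspace

Put $\Phi_\eta=\eta(\mathcal S^T\mathcal S+\eta^2)^{-1}$. The Schur complement formula $\mathcal R_{22}=(\eta_2+\mathcal S^T\eta_1^{-1}\mathcal S)^{-1}$ gives $c\Phi_\eta\le\mathcal R_{22}\le C\Phi_\eta$. Likewise, $\mathcal R_{11}$ is comparable to $\eta(\mathcal S\mathcal S^T+\eta^2)^{-1}$.

Take $\eta=C_1/L$ and a large constant $\alpha$, and define

$$
K=\Phi_\eta\,\mathbb 1(\mathcal S^T\mathcal S\le\alpha^2\eta^2).
$$

Then $0\le\Phi_\eta-K\le(2/\alpha)\Phi_{\alpha\eta}$ and $\mathcal SK\mathcal S^T\le\alpha^2\eta^3(\mathcal S\mathcal S^T+\eta^2)^{-1}$. Apply Lemma 5 at $\eta$ and at $\alpha\eta$. For $\alpha$ large enough, Markov's inequality shows that w.h.p.

$$
\begin{gathered}
c\le\Sigma:=\operatorname{tr}_NK\le C,\qquad \|K\|\le L,\qquad |\operatorname{Tr}_LK|^2\le NL^{29/10},\\
\|\mathcal SK\mathcal S^T\|\le C/L,\qquad \operatorname{tr}_N(\mathcal SK\mathcal S^T)\le C/L^2 .
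\end{gathered} \tag{S7}
$$

Fix such a $G$. Let $V$ be a centred Gaussian $N\times L$ matrix with covariance $K/N$, and let $R=GV-VB$. In this subsection, expectations are over $V$ and primes denote independent copies. Note that $\mathbb EV^TV=\Sigma$ and $\mathbb EVV^T=N^{-1}\operatorname{Tr}_LK$. Define

$$
\Delta_0=-R\Sigma^{-1}V^T,\qquad\Omega=\mathbb E\Delta_0,\qquad\Delta_1=\Delta_0-\Omega .
$$

*The main term.* We have $\mathbb E\langle\Delta_1,\Delta_1'\rangle^2=|\operatorname{Cov}\Delta_0|^2$. For independent standard Gaussian vectors $g,\tilde g$ and any matrix $Q$, one has $\operatorname{Var}(g^TQg)\le2\,\mathbb E(g^TQ\tilde g)^2$. Hence $\operatorname{Cov}\Delta_0\le2\operatorname{Cov}(R\Sigma^{-1}\tilde V^T)$, where $\tilde V$ is an independent copy of $V$. The Frobenius norm is monotone on positive operators, so (S7) gives

$$
\begin{aligned}
\mathbb E\langle\Delta_1,\Delta_1'\rangle^2
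&\le4\,\mathbb E\langle R,\;R'\Sigma^{-1}\tilde V'^T\tilde V\Sigma^{-1}\rangle^2\\
&\le C\,\|\operatorname{Cov}R\|\;\|\mathbb ER^TR\|\;|\mathbb EVV^T|^2\\
&\le C\cdot\frac1{NL}\cdot\frac1{L^2}\cdot\frac{L^{29/10}}N=\frac{CL^{-1/10}}{N^2}.
\end{aligned}
$$

Hypercontractivity for Gaussian polynomials of degree four now yields

$$
\|N\langle\Delta_1,\Delta_1'\rangle\|_{L^j}\le Cj^2L^{-1/20}. \tag{S8}
$$

*Making the subspace exactly invariant.* Write $X\prec x$ if $\|X\|_{L^j}\le L^{O(1)}x$ for all $j\le4k$. Both $V$ and $R$ have covariance at most $L/N$. Second moments and hypercontractivity give

$$
|V|,\,|R|\prec1,\qquad |V^TV'|,\ |R^TR'|,\ |V^TV-\Sigma|\prec N^{-1/2}.
$$

Since $|\Omega|^2=\mathbb E\langle\Delta_0,\Delta_0'\rangle$, we also have $|\Omega|\prec N^{-1/2}$ and $|\Omega V|\prec N^{-1}$.

The event $\mathcal A=\{|V^TV-\Sigma|\le N^{-1/3}\}$ has probability $1-o(1)$. On $\mathcal A$, put $V^+=(V^TV)^{-1}V^T$ and

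$$
\Delta_2=-RV^+-\Omega(I-VV^+),\qquad\text{so that}\qquad(G+\Delta_2)V=VB. \tag{S9}
$$

Off $\mathcal A$, put $\Delta_2=\Delta_1$. On $\mathcal A$,

$$
\Delta_2-\Delta_1=R\big(\Sigma^{-1}-(V^TV)^{-1}\big)V^T+\Omega VV^+ .
$$

Up to a constant and an exchange of primes, each term of $\langle\Delta_2,\Delta_2'\rangle-\langle\Delta_1,\Delta_1'\rangle$ is therefore bounded by one of

$$
N^{-1/3}|R^TR'||V^TV'|,\quad N^{-1/3}|R||\Omega V|,\quad |\Omega V||R'||V^TV'|,\quad|\Omega V|^2 .
$$

For $j\le k$, each of these has $L^j$ norm at most $L^{O(1)}N^{-4/3}$. So (S8) holds for $\Delta_2$ when $j\le k$. As $|\Delta_2|\prec1$, it continues to hold after any further perturbation of Frobenius norm at most $N^{-2}$.

It remains to show that, for typical $G$,

$$
\operatorname{dist}(G+\Delta_2,\mathcal E)\le N^{-2}\quad\text{on }\mathcal A. \tag{S10}
$$

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $V$. The basis $(V,O)$ and its inverse have bounded norms. In this basis $G+\Delta_2$ becomes

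$$
A=\begin{pmatrix}B&X\\0&H\end{pmatrix},\qquad X=V^+(G-\Omega)O,\qquad H=O^T(G-\Omega)O. \tag{S11}
$$

### C. The remaining eigenvalues

Put $h=L^{-1/3}$ and $r_0=1-2\varepsilon$. A *cell* is an open square of the grid $h\mathbb Z^2$ that is contained in $\{|z|<r_0,\ \operatorname{Im}z>h\}$.

**Lemma 6.** *W.h.p., $G$ has the following property. For every $N\times(N-L)$ isometry $O$ and every $\Omega$ with $|\Omega|\le N^{-2/5}$, the matrix $H=O^T(G-\Omega)O$ has a real perturbation, of Frobenius norm at most $N^{-3}$, after which:*

- *each cell contains at least $(1-\varepsilon)Nh^2/\pi$ eigenvalues;*
- *the eigenvalues in the open upper half-plane are at least $N^{-6}$ apart.*

*Proof.* Let $s_\ast=N^{-1/4}$ and $D(Y)=\sum_i\log\max(s_i(Y),s_\ast)$. Then

$$
D(Y)-\log|\det Y|=\int_0^{s_\ast}n_Y(s)\,\frac{ds}s. \tag{S12}
$$

W.h.p. $\|G\|\le3$. By Lemma 1, w.h.p. both $n_{z-G}(2s_\ast)$ and the quantity (S12) for $Y=z-G$ have integrals at most $N^{4/5}$ over the unit disc.

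Let $H_1=H+N^{-4}G_1$, where $G_1$ is an independent Gaussian matrix of size $N-L$, normalised like $G$. Suppose that $|G_1|\le2\sqrt N$. Interlacing and the perturbation inequalities of Mirsky and Weyl give, for $|z|\le1$,

$$
|D(z-H_1)-D(z-G)|\le CL\log N+CN^{1/2-2/5}/s_\ast,
$$
$$
n_{z-H_1}(s_\ast)\le n_{z-G}(2s_\ast)+2L .
$$

For $Y=z-H_1$, the range $s\ge N^{-10}$ contributes at most $10\log N\cdot n_Y(s_\ast)$ to (S12). By Lemma 1, the range $s<N^{-10}$ contributes $o(1)$ in mean over $G_1$. Some realisation of $G_1$ therefore satisfies

$$
\int_{|z|<1}\Big|\log|\det(z-H_1)|-\log|\det(z-G)|\Big|\,d^2z\le N^{9/10}.
$$

Take a fixed smooth function with values in $[0,1]$, compact support in the open unit square and integral at least $1-\varepsilon/2$. Let $\psi$ be its rescaling to a cell. The local circular law [25] gives $\sum_i\psi(\lambda_i(G))=\frac N\pi\int\psi+O(N^{1/2})$, w.h.p. for all cells at once. By Green's formula, replacing $G$ by $H_1$ changes the sum by at most $Ch^{-2}N^{9/10}=o(Nh^2)$.

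Finally, put $H_1$ in real Schur form. Shift its diagonal blocks one after another by real scalars of size at most $N^{-4}$, so that the real parts of non-real eigenvalues from different blocks are $N^{-6}$ apart. Each earlier block excludes only an interval of length $2N^{-6}$, so this is possible. Eigenvalues in the support of $\psi$ stay in their cell. ∎

From now on $H$ denotes the perturbed matrix.

### D. The target characteristic polynomial

We construct a rational function $\varphi$ that removes most eigenvalues of $H$ and has a zero of high order at the origin. It must be much smaller than $e^{cL}$, the amplification available from $B$. We achieve this by removing the eigenvalues in nested stages, each of which pays for the error of the next.

Let $\nu=\lfloor(1-2\varepsilon)Nh^2/\pi\rfloor$, and fix an integer $p\ge1+7/c_1$. For $1\le j\le p$, put

$$
\nu_j=\lfloor\nu^{(j-1)/(p-1)}\rfloor,\qquad r_j=r_0-\varepsilon j/p .
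$$

Then $\nu_1=1$, $\nu_{j+1}\le2h^{-1/2}\nu_j$ and $\sum_j\nu_j=(1+o(1))\nu$.

By Lemma 6, we can choose disjoint sets $\Lambda_j$ of eigenvalues as follows. Take $\nu_j$ eigenvalues from each cell contained in $|z|<r_j$, together with their conjugates. Write

$$
\Lambda=\bigcup_j\Lambda_j,\qquad n_j=\#\Lambda_j,\qquad m_j=\lceil h^{2/3}n_j\rceil,\qquad\chi_j(z)=\prod_{\lambda\in\Lambda_j}(z-\lambda).
$$

Since $n_j=(1+O(h))\pi r_j^2\nu_j/h^2$, we have

$$
\log N\ll m_1\ll L,\qquad m_{j+1}=o(n_j),\qquad n_p-m_p\ge(1-9\varepsilon)N. \tag{S13}
$$

Let $q_j$ consist of the terms of $\chi_j$ of degree at least $n_j-m_j$, and define

$$
\varphi=\prod_{j=1}^p q_j/\chi_j .
$$

This function has real coefficients and equals $1$ at infinity. Its poles are simple and lie in $\Lambda$. It vanishes to order at least $n_p-m_p$ at $0$. Call $z$ *admissible* if $|z|\le1$ and $\operatorname{dist}(z,\Lambda)\ge N^{-7}$.

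**Lemma 7.** *For admissible $z$, $|\varphi(z)|\le Ce^{m_1}$. If also $|z|\ge r_0$, then $|\varphi(z)-1|\le e^{-cm_1}$.*

*Proof.* Put $x=|z|/r_j$. The logarithmic potential $\mathcal U_j(z)$ of the uniform law on $|z|<r_j$ equals $\log|z|$ for $x\ge1$, and $\log r_j+(x^2-1)/2$ for $x\le1$. For admissible $z$,

$$
\log|\chi_j(z)|=n_j\mathcal U_j(z)+O(n_jh\log N)=n_j\mathcal U_j(z)+o(m_j). \tag{S14}
$$

Indeed, $\log|z-\cdot|$ varies by $O(h/d)$ over a cell at distance $d\ge2h$ from $z$. The boundedly many closer cells contribute $O(\nu_j\log N)$. The part of the disc covered neither by the chosen cells nor by their conjugates has area $O(h)$. The upper bound in (S14) holds for all $|z|\le1$.

By Cauchy's estimate on $|z|=r_j$, the coefficient of $z^{n_j-i}$ in $\chi_j$ has modulus at most $e^{o(m_j)}r_j^i$. Summing over $i>m_j$ gives

$$
|q_j/\chi_j-1|\le e^{o(m_j)}x^{-m_j}\qquad(x\ge1).
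$$

Summing over $i\le m_j$, and using $\log x+(1-x^2)/2\le-(1-x)^2$, gives

$$
|q_j/\chi_j|\le e^{o(m_j)}x^{n_j-m_j}e^{n_j(1-x^2)/2}\le e^{m_j-n_j(1-x)^2/2}\qquad(x\le1).
$$

If $|z|>r_1+\varepsilon/(2p)$, every factor of $\varphi$ is $1+O(e^{-cm_j})$. Otherwise, let $j$ be the largest index with $|z|\le r_j+\varepsilon/(2p)$. The factors of larger index are at most $2$, and the $j$th is at most $e^{m_j}$. A factor of index $i<j$ is at most $e^{-cn_i}$. When $j\ge2$, the factor of index $j-1$ outweighs the $j$th, by (S13). ∎

Integrating over circles of radius $N^{-7}$ shows that $|\operatorname{Res}_\lambda\varphi|\le Ce^{m_1}$ for $\lambda\in\Lambda$.

### E. Moving the eigenvalues by feedback

We now use rank-one pole placement [26], passing the feedback through the descending half of the shift. Let $\ell=L/2$. For $0\le j\le\ell$, put

$$
\omega_j=w_{\ell+j}=r(1-j/\ell),\qquad W_j=\omega_0\cdots\omega_{j-1},\qquad \mathcal G(u)=\max_jW_ju^{-j-1}.
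$$

The ratio of consecutive terms in this maximum is $\omega_j/u$. Hence $\mathcal G(u)\ge1$ for $u\le1$, and $\mathcal G(u)\ge e^{cL}$ for $u\le r_0$. The $j$th term attains the maximum when $\omega_j\le u\le\omega_j+r/\ell$. Choose $u_j>0$ in this interval so that the circle $|z|=u_j$ is admissible.

Let $x_j^T$ be row $\ell+j$ of $X$, and put $\xi(z)=\sum_jW_jz^{-j-1}x_j$. Let $y$ be a vector with entries $y_j$ in the positions $\ell+j$, zeros in the earlier positions, and lower block $y_H$. From (S11),

$$
e_\ell^T(z-A)^{-1}y=\sum_{j=0}^{\ell}W_jy_jz^{-j-1}+\xi(z)^T(z-H)^{-1}y_H. \tag{S15}
$$

We shall make this equal to $1-\varphi(z)$ with a very small $y$.

For $\lambda\in\Lambda$, choose unit eigenvectors $v_\lambda$ of $H$ with $v_{\bar\lambda}=\bar v_\lambda$. Add to $X$ a matrix of independent centred Gaussians of standard deviation $N^{-5}$. The real or the imaginary part of $\xi(\lambda)^Tv_\lambda$ then has standard deviation at least $N^{-5}\mathcal G(|\lambda|)/\sqrt2$. By a union bound, some realisation, of Frobenius norm at most $N^{-3}$, gives

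$$
|\xi(\lambda)^Tv_\lambda|\ge N^{-7}e^{cL}\quad\text{for all }\lambda\in\Lambda .
$$

Keep this $X$, which has bounded operator norm, and set

$$
y_H=\sum_{\lambda\in\Lambda}c_\lambda v_\lambda,\qquad c_\lambda=-\frac{\operatorname{Res}_\lambda\varphi}{\xi(\lambda)^Tv_\lambda}.
$$

The vector $y_H$ is real. Since $m_1\ll L$, we have $\sum_\lambda|c_\lambda|\le e^{-cL}$.

The rational function $1-\varphi(z)-\xi(z)^T(z-H)^{-1}y_H$ has no poles in $\Lambda$ and vanishes at infinity. Its only possible pole is at $0$, of order at most $\ell+1$. It can therefore be written as $\sum_jW_jy_jz^{-j-1}$ with real $y_j$. Cauchy's estimate on $|z|=u_j$ gives

$$
|y_j|\le\frac{\max_{|z|=u_j}|1-\varphi(z)|}{\mathcal G(u_j)}+CLN^7\sum_\lambda|c_\lambda|\le e^{-cm_1}.
$$

For $u_j\ge r_0$ we used the second bound of Lemma 7. For $u_j<r_0$ we used the first bound together with $\mathcal G(u_j)\ge e^{cL}$.

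Thus $|y|\le N^{-3}$, and (S15) equals $1-\varphi(z)$. By the matrix determinant lemma,

$$
\det(z-A-ye_\ell^T)=\varphi(z)\det(z-A).
$$

By (S13), this polynomial vanishes to order at least $(1-9\varepsilon)N$ at the origin. The changes to $H$ and $X$ and the term $ye_\ell^T$ have total Frobenius norm at most $CN^{-3}$ in the original basis. This proves (S10).

### F. Proof of Theorem 2(b)

On $\mathcal A$, let $G+\Delta$ be a nearest point of $\mathcal E$ to $G+\Delta_2$, chosen measurably. Off $\mathcal A$, let $\Delta=\Delta_2$. By (S8), the estimates following it and (S10), condition (S1) holds with $\delta=CL^{-1/20}$. Moreover, $k^8\delta\le CL^{-1/100}\to0$.

Lemma 3 now gives a random matrix $\widehat G$ that has the same moments as $G$ up to order $k$ and lies in $\mathcal E$ w.h.p. The order $k$ does not depend on $\varepsilon$, so a diagonal argument allows $\varepsilon$ to tend to zero slowly with $N$. Conjugating $\widehat G$ by an independent Haar orthogonal matrix preserves its spectrum and its moments up to order $k$. The matrix $a=-I+\sigma\widehat G$ then proves the theorem, for any $c_0<c_1/200$. ∎
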